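# An Efron-Stein Inequality for the Distance to Uniform Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential generalization bounds are known for uniformly stable learning rules and, by separate arguments, for the larger class of $L_q$ stable rules. We ask how far a rule of the second kind can be from one of the first kind. Let $Z$ be a function of independent random variables, and let $Z_{-i}$ be any function that does not depend on the $i$th variable. We prove that the squared $L_2$ distance from $Z$ to the functions with bounded differences $2c_1,\dots,2c_n$ is at most $\mathbb E\sum_i(|Z-Z_{-i}|-c_i)_+^2$. The constant one is optimal for all thresholds $c_i$, and zero thresholds give the Efron-Stein inequality. We also prove $L_q$ versions and an exponential version, with no boundedness assumption. It follows that the loss of a symmetric rule with $L_q$ stability $\beta_q$ is the sum of a part with uniform stability $O(n^{1/q}\beta_q)$ and a remainder whose $L_2$ norm is no larger. The factor $n^{1/q}$ is necessary. As an application we obtain a sharper tail bound for the deleted estimate with unbounded losses.

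**Keywords:** algorithmic stability, Efron-Stein inequality, bounded differences, deleted estimate, optimal transport.

## 1. Introduction

The sharpest stability-based generalization bounds assume *uniform stability*: changing one training example changes the loss by a small amount, whatever the sample and the test point. The bound of Bousquet and Elisseeff (2002) was improved by Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020). Nguyen-Cung and Nguyen (2026) removed the last factor of $\log n$, and Dewasurendra (2026) gave a matching lower bound.

A second line of work weakens the assumption to a distribution dependent one. Kutin and Niyogi (2002) require stability only with high probability. Celisse and Guedj (2016) introduced *$L_q$ stability*, which bounds the $q$th moment of the change in loss when an example is removed. Abou-Moustafa and Szepesvári (2019) derived exponential tail bounds for general $L_q$ stable rules, using an exponential Efron-Stein inequality for the removal proxy $V_{\rm DEL}=\sum_i(Z-Z_{-i})^2$. Yuan and Li (2023) later improved the rates.

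These works show that $L_q$ stable rules share some *consequences* of uniform stability. Our question concerns the rules themselves: *is every $L_q$ stable rule close to a uniformly stable one, and do its removal differences tell us how close?*

The Efron-Stein inequality suggests an answer, because it says that $\mathbb EV_{\rm DEL}$ bounds the squared distance from $Z$ to the constants. We show that one may replace the constants by the functions with bounded differences $2c_i$, and at the same time replace $V_{\rm DEL}$ by

$$V_c=\sum_{i=1}^n\big(|Z-Z_{-i}|-c_i\big)_+^2 .$$

The same replacement is valid in the exponential inequality. The usual truncation arguments do not give this. Truncating Doob's martingale produces bounded increments, which is weaker than bounded differences. Extending $Z$ from a good set, as in Combes (2015), requires a bound for all pairs of good samples, whereas $V_c$ concerns only neighboring samples.

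The proofs have two ingredients. The first is a way to carry out an optimal transport one coordinate at a time, so that the steps obey the same norm inequalities as martingale differences. The second is an entropy estimate along the optimal coupling of maximal entropy. That coupling comes from the zero-temperature bridges of Léonard (2016), along which Samson (2022) proved convexity of the entropy on the hypercube. Our Lemma 7 is a version of Samson's estimates for finite product spaces, and its proof pairs complementary intermediate points, as in Ollivier and Villani (2012).

The closest earlier results come from property testing. Jha and Raskhodnikova (2013), Berman, Raskhodnikova and Yaroslavtsev (2014), and Chakrabarty, Dixit, Jha and Seshadhri (2017) bound the Hamming or $L_1$ distance to the Lipschitz functions on a grid by a sum of one-dimensional quantities. Our case $q=1$ is of this kind. In $L_2$, adding the one-dimensional distances can overestimate the squared distance by a factor of $n$.

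Sums of squares are known for the distance to *monotonicity*, on the solid cube (Ferreira Pinto Jr., 2024) and on the uniform discrete cube (Fei and Ferreira Pinto Jr., 2025). On the discrete cube, bounded differences amount to two monotonicity constraints, so the latter result is close to that special case of our $L_2$ inequality. We know of no earlier dimension-free bound for general product measures with $q>1$, and of no exponential inequality for the distance to bounded differences.

## 2. Setup and Notations

Let $X_1,\dots,X_n$ be independent random variables in arbitrary measurable spaces, with joint law $\mu$. Let $Z=f(X_1,\dots,X_n)$ be integrable, and let $Z_{-i}=f_i(X_1,\dots,X_n)$, where the measurable function $f_i$ does not depend on its $i$th argument. We identify functions with the random variables they define. We write $\|\cdot\|_q$ for the $L_q$ norm, $\langle g,u\rangle=\mathbb E[gu]$, and $\mathbb E_i$ for integration over $X_i$ alone.

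For thresholds $c\in[0,\infty]^n$, put

$$\xi_i=(|Z-Z_{-i}|-c_i)_+,\qquad V_c=\sum_i\xi_i^2 .$$

Let $\mathcal B_c$ be the class of measurable real functions $F$ such that $|F(x)-F(y)|\le 2c_i$ for *all* $x,y$ that differ only in coordinate $i$. This class is convex, and it is closed under maxima, minima and the addition of constants. The set $\mathcal B_c\cap L_2$ is closed in $L_2$ (Appendix A). For $Z\in L_2$ we denote its point nearest to $Z$ by $\Pi_cZ$. In particular, $\Pi_0Z=\mathbb EZ$ and $V_0=V_{\rm DEL}$.

### 2.1 Risk Estimators

In the learning setting, the sample $S=(X_1,\dots,X_n)$ and the test point $X$ are i.i.d. For a deterministic rule $\mathsf A$ and a loss $\ell$, the risk and the deleted estimate are

$$R=\mathbb E[\ell(\mathsf A(S),X)\mid S],\qquad \hat R_{\rm DEL}=\frac1n\sum_{i=1}^n\ell(\mathsf A(S^{-i}),X_i),$$

where $S^{-i}$ is $S$ without $X_i$. We call $L(S,x)=\ell(\mathsf A(S),x)$ the *loss profile* of $\mathsf A$, and set $\bar\ell(x)=\mathbb E L(S,x)$.

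## 3. Notions of Stability for Learning Rules

A function $\tilde L(S,x)$ has **uniform stability** $\gamma$ if replacing one entry of $S$ changes it by at most $\gamma$, for every $S$ and $x$. Any such function is the loss profile of a rule, namely the one that returns $\tilde L(S,\cdot)$ and is scored by evaluation at $x$.

The **$L_q$ stability coefficient** of $\mathsf A$ (Celisse and Guedj, 2016; Abou-Moustafa and Szepesvári, 2019) is defined by

$$\beta_q^2=\frac1n\sum_{i=1}^n\|\Delta_i\|_q^2,\qquad \Delta_i=\ell(\mathsf A(S),X)-\ell(\mathsf A(S^{-i}),X).$$

A rule is *symmetric* if it ignores the order of the sample. In that case $\|\Delta_i\|_q=\beta_q$ for every $i$.

## 4. Main Results

We begin with the two inequalities for general functions.

**Theorem 1 (Efron-Stein inequality with thresholds).** *For every $q\in[1,\infty)$ there is $F\in\mathcal B_c$ such that*

$$\|Z-F\|_q^2\le(q-1)\sum_{i=1}^n\|\xi_i\|_q^2\quad(q\ge2),\qquad \|Z-F\|_q^q\le2^{2-q}\sum_{i=1}^n\|\xi_i\|_q^q\quad(q\le2).$$

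*In particular, if $Z\in L_2$, then*

$$\mathbb E(Z-\Pi_cZ)^2\le\mathbb EV_c. \tag{1}$$

For $c=0$, inequality (1) is the removal form of the inequality of Efron and Stein (1981). The other cases then correspond to the inequalities of Rio (2009) and von Bahr and Esseen (1965).

**Theorem 2 (Exponential inequality with thresholds).** *If $Z\in L_2$, then for every real $\lambda$,*

$$\log\mathbb E\exp\big(\lambda(Z-\Pi_cZ)\big)\le\tfrac18\log\mathbb E\exp\big(640\lambda^2V_c\big).$$

The inequality of Abou-Moustafa and Szepesvári (2019) treats $c=0$, with better constants, under the restrictions $|Z-Z_{-i}|\le1$ and $|\lambda|\le1$. The removal-type moment bounds of Boucheron, Bousquet, Lugosi and Massart (2005) also treat $c=0$, and assume $Z_{-i}\le Z$.

To interpret Theorem 2, suppose that $V_c\le v$. This means that, at each sample, the vector of removal differences is the sum of a vector bounded coordinatewise by $c$ and a vector of Euclidean norm at most $\sqrt v$. The splitting may depend on the sample in any way. The theorem says that $Z$ itself then splits into a function with bounded differences and a sub-Gaussian remainder with variance factor $160v$.

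Applying the two theorems to the loss profile answers our question.

**Theorem 3 (Distance to uniform stability).** *Let $\mathsf A$ be symmetric with $L\in L_2$, and let $q\ge2$ and $c>0$. There is a function $\tilde L$ with uniform stability $2c$ such that $\mathbb E[\tilde L\mid X]=\bar\ell(X)$,*

$$\|L-\tilde L\|_2^2\le nc^2(\beta_q/c)^q,$$

*and, for every real $\lambda$,*

$$\log\mathbb Ee^{\lambda(L-\tilde L)}\le\tfrac18\log\mathbb E\exp\Big(640\lambda^2c^{2-q}\sum_i|\Delta_i|^q\Big).$$

The choice $c=(n/\delta)^{1/q}\beta_q$ gives $\|L-\tilde L\|_2\le c\sqrt\delta$, and $c\le e\beta_q$ once $q\ge\log(n/\delta)$. Thus $L_q$ stability of logarithmic order implies uniform stability of the same magnitude, up to a small remainder. Section 7 shows that this fails for $q=o(\log n)$.

Bounds for uniformly stable rules can now be transferred. We use the following one.

**Theorem A (Nguyen-Cung and Nguyen, 2026, Theorem 1).** *Let $g_1,\dots,g_n$ be functions of independent $X_1,\dots,X_n$ with $\mathbb E_ig_i=0$ and $|\mathbb E[g_i\mid X_i]|\le M$. Suppose that changing $X_j$ changes $g_i$ by at most $\gamma$ whenever $j\ne i$. Then $\|\sum_ig_i\|_p\le16pn\gamma+M\sqrt{2pn}$ for all $p\ge2$.*

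**Corollary 4 (Deleted estimate).** *Let $\mathsf A$ be symmetric with $L\in L_2$. Let $q\ge2$, $0<\beta_q<\infty$ and $0<\delta\le e^{-2}$. With probability at least $1-2\delta$,*

$$\Big|\hat R_{\rm DEL}-R-\frac1n\sum_{i=1}^n\big(\bar\ell(X_i)-\mathbb E\bar\ell(X)\big)\Big|\le177\,(n/\delta)^{1/q}\beta_q\log(1/\delta).$$

The subtracted term is a centered i.i.d. average, which is present even for a constant rule. For $q=\log(n/\delta)$, the right-hand side has order $\beta_{\log(n/\delta)}\log(1/\delta)$.

For comparison, the bound of Abou-Moustafa and Szepesvári (2019) multiplies the stability coefficient by $\sqrt n$. The bound of Yuan and Li (2023), stated for the training error and replacement coefficients, has a stability term of order $\beta_{\log(1/\delta)}\log n\,\log(1/\delta)$. Suppose the coefficients are bounded by $Bq^a$ with $0\le a\le1$, which covers sub-Gaussian and sub-exponential differences. Then our term is never of larger order than theirs, and it is smaller by a factor of $\log n$ when $\delta\le1/n$.

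## 5. Main Tools

### 5.1 Reduction to Finite Problems

Call a problem *finite* if each $X_i$ takes finitely many values, all with positive probability, and the $c_i$ are positive, finite and linearly independent over $\mathbb Q$. We will derive Theorem 2 from the following statement: for each $\lambda>0$ there is $F\in\mathcal B_c$ with

$$\log\mathbb E\cosh\big(\lambda(Z-F)\big)\le\tfrac18\log\mathbb Ee^{160\lambda^2V_c}. \tag{2}$$

**Lemma 5.** *(a) If Theorem 1 and (2) hold for finite problems, they hold in general.*

*(b) If $Z\in L_2$ and $F\in\mathcal B_c\cap L_2$, then $\mathbb E\Phi(\Pi_cZ-F)\le\mathbb E\Phi(Z-F)$ for every convex $\Phi:\mathbb R\to\mathbb R$.*

The proof is in Appendix A. For the rest of this section the problem is finite.

### 5.2 Splitting Off One Coordinate

For $I\subset\{1,\dots,n\}$, let $K_I$ be the set of functions that satisfy the constraints of $\mathcal B_c$ in the coordinates $i\in I$. Put $\sigma_I(g)=\sup_{u\in K_I}\langle g,u\rangle$. This is the cost of transporting $g_+\mu$ to $g_-\mu$ by changing only coordinates in $I$.

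**Lemma 6.** *Let $j\notin I$ and $\sigma_{I\cup\{j\}}(g)<\infty$. Then $g=g'+h$, where $\mathbb E_jh=0$,*

$$\sigma_I(g')+c_j\|h\|_1\le\sigma_{I\cup\{j\}}(g),$$

*and $\langle\phi(g'),h\rangle\ge0$ for every continuous nondecreasing $\phi$.*

The proof is in Appendix B. The last property takes the place of the orthogonality between a martingale and its next increment.

### 5.3 Ordered Couplings of Maximal Entropy

The class $\mathcal B_c$ consists of the 1-Lipschitz functions for the metric $d_c(x,y)=2\sum_ic_i\mathbf 1\{x_i\ne y_i\}$. Fix $F\in\mathcal B_c$, and write $x\succeq y$ if $F(x)-F(y)=d_c(x,y)$.

The identity $d_c(x,w)+d_c(w,y)=d_c(x,y)$ holds exactly when $w_i\in\{x_i,y_i\}$ for all $i$. Together with the Lipschitz property, this gives

$$x\succeq w\succeq y\iff x\succeq y\ \text{ and }\ w_i\in\{x_i,y_i\}\text{ for all }i. \tag{3}$$

In particular, $\succeq$ is transitive.

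By linear independence, there is a $\mathbb Q$-linear functional that sends every $2c_i$ to $1$, defined on the span of the $c_i$ and the values of $F$. Composing it with $F$ gives a function $\zeta$ such that

$$\zeta(x)-\zeta(y)=d_H(x,y)\qquad\text{whenever }x\succeq y, \tag{4}$$

where $d_H$ is the Hamming distance.

For probability measures, write $\nu\succeq\nu'$ if they have a coupling $(Y,Y')$ with $Y\succeq Y'$. This relation is also transitive. Among such couplings, take one of maximal Shannon entropy. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent bits, possibly deterministic, that are independent of $(Y,Y')$. The *hybrid* $W$ has $W_i=Y_i$ if $\varepsilon_i=0$ and $W_i=Y_i'$ otherwise. Let $D(\cdot)$ denote relative entropy with respect to $\mu$.

**Lemma 7.** *Let $\nu\succeq\nu'$ and $\mathcal E=D(\nu)+D(\nu')$. Then:*

*(a) $Y$ and $Y'$ are conditionally independent given any hybrid $W$;*

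*(b) the law $\rho$ of any hybrid satisfies $D(\rho)\le\mathcal E$;*

*(c) $\sum_i\mathbb E\big[\mathbb P(Y_i\ne Y_i'\mid Y)^2+\mathbb P(Y_i\ne Y_i'\mid Y')^2\big]\le4\mathcal E$.*

Part (c) is an inequality of the type introduced by Marton (1996). The proof is in Appendix C.

For $t\in(0,1)$, let $W_t$ be the hybrid whose bits all have mean $t$, and let $\rho_t$ be its law. For $k\in\{0,1\}$, let $W_t^{i,k}$ be the same hybrid with $\varepsilon_i$ set to $k$. With $0/0=0$, define

$$J_t^{i,k}(w)=\mathbb P(W_t^{i,k}=w,\ Y_i\ne Y_i'),\qquad Q_t^k=\sum_i\sum_w\frac{J_t^{i,k}(w)^2}{\rho_t(w)}.$$

Since $tJ_t^{i,1}\le\rho_t$ and $(1-t)J_t^{i,0}\le\rho_t$, we always have

$$Q_t^1\le\frac{\mathbb Ed_H(Y,Y')}{t},\qquad Q_t^0\le\frac{\mathbb Ed_H(Y,Y')}{1-t}. \tag{5}$$

This bound is useful when few coordinates change. The next lemma does not depend on their number.

**Lemma 8.** *In the setting of Lemma 7, suppose that*

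$$\frac{\nu}{\mu}(y)\le2\,\frac{\nu}{\mu}(y_{-i},y_i'),\qquad\frac{\nu'}{\mu}(y')\le2\,\frac{\nu'}{\mu}(y'_{-i},y_i) \tag{6}$$

*for every $(y,y')$ in the support of the coupling and every $i$. Here $(y_{-i},s)$ is $y$ with its $i$th coordinate replaced by $s$. Then $Q_t^0+Q_t^1\le16\,\mathcal E$ for all $t\in(0,1)$.*

The proof is in Appendix D.

## 6. Proofs of the Main Results

### 6.1 Proof of Theorem 1

By Lemma 5 we may assume that the problem is finite. We may also assume $q>1$, since the case $q=1$ follows by a limit. Let $1/p+1/q=1$ and $\sigma=\sigma_{\{1,\dots,n\}}$. By convex duality,

$$\min_{F\in\mathcal B_c}\|f-F\|_q=\max_{\|g\|_p\le1}\big(\langle g,f\rangle-\sigma(g)\big).$$

Let $g_0$ be a maximizer. For $i=1,\dots,n$, apply Lemma 6 with $j=i$ and $I=\{i+1,\dots,n\}$ to write $g_{i-1}=g_i+h_i$. Since $\sigma_\emptyset(g_n)<\infty$, we have $g_n=0$. Hence $g_0=\sum_ih_i$ and $\sum_ic_i\|h_i\|_1\le\sigma(g_0)$. As $\langle h_i,f_i\rangle=0$,

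$$\langle g_0,f\rangle-\sigma(g_0)\le\sum_i\big(\langle h_i,f-f_i\rangle-c_i\|h_i\|_1\big)\le\sum_i\|h_i\|_p\|\xi_i\|_q. \tag{7}$$

We now use $\langle\phi(g_i),h_i\rangle\ge0$ with $\phi(s)=|s|^{p-1}\operatorname{sgn}s$.

Suppose $q\ge2$, so that $p\le2$. We argue as Ricard and Xu (2016) do for martingales. Ball, Carlen and Lieb (1994) give the inequality

$$\|a+b\|_p^2+\|a-b\|_p^2\ge2\|a\|_p^2+2(p-1)\|b\|_p^2.$$

It shows that $t\mapsto\|g_i+th_i\|_p^2-(p-1)t^2\|h_i\|_p^2$ is convex. The right derivative of this function at zero is nonnegative. Therefore

$$\|g_{i-1}\|_p^2\ge\|g_i\|_p^2+(p-1)\|h_i\|_p^2.$$

Summing gives $\sum_i\|h_i\|_p^2\le1/(p-1)=q-1$. Cauchy-Schwarz in (7) finishes this case.

Suppose $q\le2$. Integrating $|\phi(s)-\phi(s')|\ge2^{2-p}|s-s'|^{p-1}$ gives, for real $a$ and $b$,

$$|a+b|^p\ge|a|^p+p\,\phi(a)b+2^{2-p}|b|^p.$$

Hence $\|g_{i-1}\|_p^p\ge\|g_i\|_p^p+2^{2-p}\|h_i\|_p^p$, and so $\sum_i\|h_i\|_p^p\le2^{p-2}$. Apply Hölder's inequality in (7) and note that $q(p-2)/p=2-q$. ∎

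### 6.2 Proof of Theorem 2

We first prove (2) for a finite problem. Choose $F\in\mathcal B_c$ to minimize

$$\Lambda=\log\mathbb Ee^{\lambda r}+\log\mathbb Ee^{-\lambda r},\qquad r=f-F.$$

A minimizer exists because $\Lambda$ is unchanged by adding constants to $F$, and $\mathcal B_c$ is compact modulo constants.

Let $\nu_0$ and $\nu_3$ be the probability measures proportional to $e^{\lambda r}\mu$ and $e^{-\lambda r}\mu$, and put $\mathcal E=D(\nu_0)+D(\nu_3)$. Then

$$\Lambda=\lambda(\nu_0-\nu_3)(r)-\mathcal E. \tag{8}$$

The first-order condition says that $F$ maximizes $G\mapsto(\nu_0-\nu_3)(G)$ over $\mathcal B_c$. By Kantorovich-Rubinstein duality, $\nu_0\succeq\nu_3$ for the order defined by $F$.

These two measures need not satisfy (6), so we move them towards each other. Among all chains $\nu_0\succeq\nu_1\succeq\nu_2\succeq\nu_3$, which form a compact set, choose one that minimizes

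$$D(\nu_1)+D(\nu_2)+(d_1+d_2)\log2,\qquad d_1=(\nu_0-\nu_1)(\zeta),\quad d_2=(\nu_2-\nu_3)(\zeta).$$

Comparison with $\nu_1=\nu_0$, $\nu_2=\nu_3$ gives

$$D(\nu_1)+D(\nu_2)+(d_1+d_2)\log2\le\mathcal E. \tag{9}$$

By (4), $d_1$ and $d_2$ are the mean Hamming distances of *every* ordered coupling of the respective pairs. Now decompose

$$(\nu_0-\nu_3)(r)=\underbrace{(\nu_0-\nu_1)(r)}_{\rm I}+\underbrace{(\nu_1-\nu_2)(r)}_{\rm II}+\underbrace{(\nu_2-\nu_3)(r)}_{\rm III}.$$

**A bound common to the three terms.** Let $(\nu,\nu')$ be one of the three pairs, coupled as in Section 5.3. Put

$$\mathcal V=\max\{\rho(V_c):D(\rho)\le2\mathcal E\}.$$

By (9) and Lemma 7(b), $\rho_t(V_c)\le\mathcal V$ for all $t$.

If $x\succeq y$ differ exactly in coordinate $i$, then $f_i(x)=f_i(y)$, so

$$r(x)-r(y)=f(x)-f(y)-2c_i\le\xi_i(x)+\xi_i(y).$$

By (3), $W_t^{i,0}\succeq W_t^{i,1}$. Differentiating $\mathbb Er(W_t)$ in $t$ and then using Cauchy-Schwarz, we obtain

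$$\begin{aligned}(\nu-\nu')(r)&=\int_0^1\sum_i\mathbb E\big[r(W_t^{i,0})-r(W_t^{i,1})\big]dt\\&\le\int_0^1\sum_{k,i,w}J_t^{i,k}(w)\,\xi_i(w)\,dt\le\sqrt{\mathcal V}\int_0^1\Big(\sqrt{Q_t^0}+\sqrt{Q_t^1}\Big)dt.\end{aligned}\tag{10}$$

**Terms I and III.** By (5) and (10), ${\rm I}\le4\sqrt{\mathcal Vd_1}$ and ${\rm III}\le4\sqrt{\mathcal Vd_2}$.

**Term II.** Let $(y,y')$ be in the support of the coupling of $\nu_1$ and $\nu_2$. Suppose $y_i\ne y_i'$, and put $z=(y_{-i},y_i')$. Since $y\succeq z\succeq y'$, moving a small amount of the mass of $\nu_1$ from $y$ to $z$ gives another admissible chain. The one-sided derivative of the objective in this direction is

$$\log\frac{\nu_1}{\mu}(z)-\log\frac{\nu_1}{\mu}(y)+\log2,$$

which is $-\infty$ if $\nu_1(z)=0$. By minimality it is nonnegative, and this is the first condition in (6). Moving mass of $\nu_2$ from $y'$ to $(y'_{-i},y_i)$ gives the second. Lemma 8 and (10) now yield

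$${\rm II}\le\sqrt{32\,\mathcal V\,(D(\nu_1)+D(\nu_2))}.$$

**Combining the terms.** By Cauchy-Schwarz and (9),

$${\rm I}+{\rm II}+{\rm III}\le\sqrt{(32/\log2+32)\,\mathcal V\mathcal E}\le\sqrt{80\,\mathcal V\mathcal E}.$$

Insert this in (8), and use the entropy inequality $\rho(u)\le D(\rho)+\log\mathbb Ee^u$:

$$\Lambda\le40\lambda^2\mathcal V-\tfrac12\mathcal E=\tfrac14\big(160\lambda^2\mathcal V-2\mathcal E\big)\le\tfrac14\log\mathbb Ee^{160\lambda^2V_c}.$$

Add a constant to $F$ so that $\mathbb Ee^{\lambda r}=\mathbb Ee^{-\lambda r}$. Then $\log\mathbb E\cosh(\lambda r)=\Lambda/2$, which proves (2). By Lemma 5(a), it holds in general.

Finally, let $\lambda\ne0$, and assume that the right-hand side in Theorem 2 is finite. Take $F$ from (2) with parameter $2|\lambda|$, so that $F\in L_2$. By convexity and Lemma 5(b),

$$\mathbb Ee^{\lambda(Z-\Pi_cZ)}\le\tfrac12\mathbb Ee^{2\lambda(Z-F)}+\tfrac12\mathbb Ee^{-2\lambda(\Pi_cZ-F)}\le\mathbb E\cosh\big(2\lambda(Z-F)\big).$$

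The theorem follows. ∎

### 6.3 Proofs of Theorem 3 and Corollary 4

Regard $L$ as a function of $n+1$ independent variables. Give the training examples threshold $c$ and the test point threshold $\infty$, and let $\tilde L$ be the projection of $L$. The class is invariant under adding square integrable functions of $X$, so $\mathbb E[L-\tilde L\mid X]=0$. Since $\xi_i^2=(|\Delta_i|-c)_+^2\le c^{2-q}|\Delta_i|^q$, Theorem 3 follows from (1) and Theorem 2. ∎

For the corollary, take $c=(n/\delta)^{1/q}\beta_q$. Both $\|L-\tilde L\|_2$ and $\|\xi_i\|_2$ are then at most $c\sqrt\delta$. Let $S^{(i)}$ be $S$ with $X_i$ replaced by an independent copy $X_i'$, and define

$$a_i=\mathbb E[\tilde L(S^{(i)},X_i)\mid S],\qquad b_i=\mathbb E[\tilde L(S^{(i)},X)\mid S],$$

$$g_i=a_i-b_i-\bar\ell(X_i)+\mathbb E\bar\ell(X).$$

The $g_i$ satisfy Theorem A with $M=0$ and $\gamma=4c$. By Markov's inequality with $p=\log(1/\delta)$, we have $|n^{-1}\sum_ig_i|\le64ec\log(1/\delta)$ with probability at least $1-\delta$.

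The expression in the corollary differs from $n^{-1}\sum_ig_i$ by

$$\frac1n\sum_i\big(\ell(\mathsf A(S^{-i}),X_i)-a_i\big)+\frac1n\sum_i(b_i-R).$$

The summands satisfy

$$|\ell(\mathsf A(S^{-i}),X_i)-a_i|\le c+\mathbb E\big[(\xi_i+|L-\tilde L|)(S^{(i)},X_i)\mid S\big],$$

$$|b_i-R|\le2c+\mathbb E\big[|L-\tilde L|(S,X)\mid S\big].$$

The pair $(S^{(i)},X_i)$ has the law of $(S,X)$. So the difference is at most $3c+\eta$ in absolute value, where $\|\eta\|_2\le3c\sqrt\delta$. With probability at least $1-\delta$ it is therefore at most $6c\le3c\log(1/\delta)$. Since $64e+3<177$, the corollary follows. ∎

## 7. Examples (Optimality of the Bounds)

**The constant in (1).** Let $Z=\sum_ia_iX_i$ with independent uniform signs $X_i$, and let $Z_{-i}=Z-a_iX_i$. Every $F\in\mathcal B_c$ has $|\mathbb E[FX_i]|\le c_i$. Bessel's inequality gives

$$\mathbb E(Z-F)^2\ge\sum_i(|a_i|-c_i)_+^2=\mathbb EV_c.$$

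Thus (1) is an equality here for every choice of thresholds.

**The factor $n^{1/q}$.** Consider the nearest neighbor classifier with the zero-one loss and $n\ge2$. Let the inputs be uniform on $[0,1]$ and the labels be independent fair bits. Then $\beta_q=(2n)^{-1/q}$.

Flipping the label of the test point's nearest neighbor preserves the distribution and changes $L$ by one. If $\tilde L$ has uniform stability $2c$, the same flip changes $\tilde L$ by at most $2c$. Hence $\|L-\tilde L\|_2\ge\frac12-c$, and $\|L-\tilde L\|_2\le c$ forces

$$c\ge\tfrac14\ge\tfrac14\,n^{1/q}\beta_q.$$

Theorem 3 achieves $\|L-\tilde L\|_2\le c$ with $c=n^{1/q}\beta_q$. This is optimal within a factor of four for every $n\ge2$ and $q\ge2$.

**Dependence on the distribution.** The function $\tilde L$ depends on the distribution, and this cannot be avoided. Let the examples lie in $\{0,1\}$, and let $L(S,x)=\max_iX_i$. Take $k\ge2$, $n\ge2k$ and $c=1/(8k)$.

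Under the point mass at zero we have $V_c=0$, so the bound in (1) forces $\tilde L(\mathbf 0,0)=0$. Under the Bernoulli law with mean $k/n$, any $\tilde L$ with this value and uniform stability $2c$ satisfies

$$\mathbb E[L-\tilde L\mid X=0]\ge1-e^{-k}-2ck\ge\tfrac12.$$

So $\|L-\tilde L\|_2\ge\frac14$, although $\mathbb EV_c\le ke^{-k/2}$ tends to zero as $k$ grows.

## 8. Concluding Remarks

The part of the removal differences above a threshold controls the distance to bounded differences, in $L_q$ and in exponential moments. For symmetric learning rules, $L_q$ stability and uniform stability can therefore differ substantially only when $q$ is small compared with $\log n$. The approximating rule is a tool for analysis: it depends on the distribution, and it need not use the original hypothesis class.

Two questions remain open. We do not know the best constants in Theorem 2. We also do not know whether the sum in Theorem 1 can be moved inside the norm, so that $\|Z-\Pi_cZ\|_q\le C\sqrt q\,\|\sqrt{V_c}\|_q$ for all thresholds and all $q\ge2$.

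## References

- K. Abou-Moustafa and Cs. Szepesvári. An exponential Efron-Stein inequality for $L_q$ stable learning rules. *ALT*, 2019.
- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- P. Bénilan and M. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*, 1991.
- P. Berman, S. Raskhodnikova and G. Yaroslavtsev. $L_p$-testing. *STOC*, 2014.
- S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.*, 2005.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
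- A. Celisse and B. Guedj. Stability revisited: new generalisation bounds for the leave-one-out. Preprint, 2016.
- D. Chakrabarty, K. Dixit, M. Jha and C. Seshadhri. Property testing on product distributions: optimal testers for bounded derivative properties. *ACM Trans. Algorithms*, 2017. arXiv:1404.0718.
- R. Combes. An extension of McDiarmid's inequality. Preprint, 2015.
- P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
- B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
- Y. Fei and R. Ferreira Pinto Jr. On the spectral expansion of monotone subsets of the hypercube. *RANDOM*, 2025.
- V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.
- R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: a dynamical approach. *FOCS*, 2024.
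- M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
- M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 2013.
- J. Komlós. A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.*, 1967.
- S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. *UAI*, 2002.
- C. Léonard. Lazy random walks and optimal transport on graphs. *Ann. Probab.*, 2016.
- K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, 1996.
- T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
- Y. Ollivier and C. Villani. A curved Brunn-Minkowski inequality on the discrete hypercube. *SIAM J. Discrete Math.*, 2012.
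- É. Ricard and Q. Xu. A noncommutative martingale convexity inequality. *Ann. Probab.*, 2016.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.
- P.-M. Samson. Entropic curvature on graphs along Schrödinger bridges at zero temperature. *Probab. Theory Related Fields*, 2022. arXiv:2003.05179.
- X.-T. Yuan and P. Li. Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. *ICLR*, 2023.

## Appendix A. Proof of Lemma 5

We first record a closure property. Suppose that $F_m\in\mathcal B_{c^m}$ converges almost surely to a finite limit, and that $c_i^m\to c_i$ whenever $c_i<\infty$. The set on which $\limsup_mF_m$ is infinite is invariant under changes of these coordinates. Define $F=0$ on that set and $F=\limsup_mF_m$ elsewhere. Then $F\in\mathcal B_c$, and $F$ is a version of the limit. In particular, $\mathcal B_c\cap L_2$ is closed.

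**(a)** We may assume that the right-hand side of the desired inequality is finite. Then $f_i$ is integrable whenever $c_i<\infty$. When $c_i=\infty$, take $f_i=0$.

Choose increasing finite partitions of the coordinate spaces whose products $\mathcal F_m$ generate a $\sigma$-field for which $f$ is measurable. Put $f^m=\mathbb E[f\mid\mathcal F_m]$ and $f_i^m=\mathbb E[f_i\mid\mathcal F_m]$. By independence, $f_i^m$ does not depend on coordinate $i$.

Choose rationally independent thresholds with $c_i<c_i^m<c_i+1/m$ if $c_i<\infty$, and $c_i^m>\|f^m\|_\infty$ otherwise. The cells of positive probability form a finite problem. We extend functions on it to the whole space by identifying each null cell of a coordinate with a fixed cell of positive probability.

By Jensen's inequality, the excesses of this problem satisfy $\xi_i^m\le\mathbb E[\xi_i\mid\mathcal F_m]$ and $\sum_i(\xi_i^m)^2\le\mathbb E[V_c\mid\mathcal F_m]$. Hence its right-hand side is at most that of the original problem. We obtain $F_m\in\mathcal B_{c^m}$ with

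$$\mathbb E\Phi(f^m-F_m)\le M,$$

where $\Phi(s)$ is $|s|^q$ or $\cosh(\lambda s)$, and $M$ is the desired bound on $\mathbb E\Phi(f-F)$.

The sequence $F_m$ is bounded in $L_1$. By the theorem of Komlós (1967), the Cesàro means of a subsequence converge almost surely. By the closure property, the limit has a version $F\in\mathcal B_c$. Also $f^m\to f$ almost surely. Convexity of $\Phi$ and Fatou's lemma give $\mathbb E\Phi(f-F)\le M$.

**(b)** This is a standard argument for completely accretive operators (Bénilan and Crandall, 1991). Put $u=Z-F$ and $v=\Pi_cZ-F$. For $a\in\mathbb R$ and $\eta>0$, the function

$$\Pi_cZ-\min\{(v-a)_+,\eta\}=\max\{\min\{\Pi_cZ,F+a\},\ \Pi_cZ-\eta\}$$

lies in $\mathcal B_c\cap L_2$. The variational inequality for the projection gives

$$\mathbb E[(u-v)\min\{(v-a)_+,\eta\}]\ge0.$$

Divide by $\eta$ and let $\eta\to0$ to get $\mathbb E[(u-v)\mathbf 1\{v>a\}]\ge0$. Thus $\mathbb E(v-a)_+\le\mathbb E(u-a)_+$ for all $a$. Also $\mathbb Eu=\mathbb Ev$, since the class is invariant under adding constants. These two properties characterize the convex order. ∎

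## Appendix B. Proof of Lemma 6

Let $P$ be the $L_2$ projection onto $K_I$. We first show that

$$u\in K_{\{j\}}\implies Pu\in K_{I\cup\{j\}}. \tag{11}$$

Since $\mu$ is a product measure, $P$ acts by the same projection on every slice obtained by fixing the coordinates outside $I$.

This projection preserves order. Indeed, let $u\le u'$ have projections $v$ and $v'$, and put $w=(v-v')_+$. The functions $v-w=\min(v,v')$ and $v'+w=\max(v,v')$ are admissible, so $\langle u-v,w\rangle\ge0\ge\langle u'-v',w\rangle$. It follows that $\|w\|_2^2\le\langle u-u',w\rangle\le0$.

The projection also commutes with adding constants, so it is nonexpansive in the supremum norm. Applying this to two slices that differ only in coordinate $j$ proves (11).

For $\tau>0$, maximize

$$\langle g,u\rangle-\frac\tau2\|u-v\|_2^2\qquad\text{over }u\in K_{\{j\}},\ v\in K_I.$$

The best $v$ for a given $u$ is $Pu$. By (11), the objective is therefore at most $\sigma_{I\cup\{j\}}(g)+\|g\|_2^2/(2\tau)$. A quadratic function that is bounded above on a polyhedron attains its maximum there (Frank and Wolfe, 1956). Let $(u,v)$ be a maximizer, so that $v\in K_{I\cup\{j\}}$, and put

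$$g'=\tau(u-v),\qquad h=g-g'.$$

Optimality in $v$ gives $\sigma_I(g')=\langle g',v\rangle$. Optimality in $u$ says that $u$ maximizes $\langle h,\cdot\rangle$ over $K_{\{j\}}$. This set is invariant under adding functions that do not depend on coordinate $j$, so $\mathbb E_jh=0$.

Let $\bar u$ and $\bar v$ be the midpoints of the ranges of $u$ and $v$ as coordinate $j$ varies. Then $|u-\bar u|\le c_j$ and $|v-\bar v|\le c_j$. Comparing $u$ with $\bar u+c_j\operatorname{sgn}h$ shows that $u-\bar u=c_j\operatorname{sgn}h$ wherever $h\ne0$. With $a=\tau(\bar u-\bar v)$, we get

$$h\,(g'-a)=\tau\big(c_j|h|-h(v-\bar v)\big)\ge0.$$

Hence $h\,(\phi(g')-\phi(a))\ge0$ for nondecreasing $\phi$. Since $a$ does not depend on coordinate $j$, we have $\langle\phi(a),h\rangle=0$, and so $\langle\phi(g'),h\rangle\ge0$.

Taking $\phi$ to be the identity gives $\|g'\|_2^2+\|h\|_2^2\le\|g\|_2^2$. Therefore

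$$\sigma_I(g')+c_j\|h\|_1=\langle g',v\rangle+\langle h,u\rangle=\langle g,v\rangle+\frac{\langle h,g'\rangle}{\tau}\le\sigma_{I\cup\{j\}}(g)+\frac{\|g\|_2^2}{\tau}.$$

The pairs $(g',h)$ are bounded uniformly in $\tau$, and $\sigma_I$ is lower semicontinuous. Any limit point as $\tau\to\infty$ has all the stated properties. ∎

## Appendix C. Proof of Lemma 7

**(a)** Fix $w$. Every pair in the rectangle $\{y:y\succeq w\}\times\{y':w\succeq y'\}$ is ordered. The restriction of the coupling to this rectangle has product form. Otherwise, replacing it by the product with the same mass and marginals would increase the entropy.

Let $t_i=\mathbb E\varepsilon_i$. By (3), $\mathbb P(W=w\mid Y=y,Y'=y')$ vanishes outside the rectangle. On the rectangle it equals

$$\prod_{i:\,y_i\ne w_i}t_i\prod_{i:\,y_i'\ne w_i}(1-t_i).$$

So the conditional law of $(Y,Y')$ given $W=w$ factorizes.

**(b)** First let the bits be the indicator of a fixed set $T$, and let $W'$ be the hybrid with the complementary bits. Write $H$ for Shannon entropy. Part (a), applied to $W$ and to $W'$, gives

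$$H(Y,Y')+H(W)=H(Y,Y'_T)+H(Y_{T^c},Y'),$$

$$H(Y,Y')+H(W')=H(Y,Y'_{T^c})+H(Y_T,Y').$$

Submodularity of the entropy gives

$$H(Y,Y')+H(Y)\le H(Y,Y'_T)+H(Y,Y'_{T^c}),$$

$$H(Y,Y')+H(Y')\le H(Y_T,Y')+H(Y_{T^c},Y').$$

Hence $H(W)+H(W')\ge H(Y)+H(Y')$. Moreover $\mu(W)\mu(W')=\mu(Y)\mu(Y')$. Writing $\rho_T$ for the law of $W$, we obtain

$$D(\rho_T)+D(\rho_{T^c})\le\mathcal E. \tag{12}$$

Since $D$ is nonnegative and convex, (b) follows for random bits as well.

**(c)** Take fair bits, and let $\mathrm I(\cdot\,;\cdot)$ denote mutual information. By independence of the bits and (12),

$$\sum_i\mathrm I(\varepsilon_i;W)\le\mathrm I(\varepsilon;W)\le2^{-n}\sum_TD(\rho_T)\le\mathcal E/2.$$

Put $v_i=\mathbb P(Y_i\ne W_i\mid W)$ and $v_i'=\mathbb P(Y_i'\ne W_i\mid W)$. By (3), $v_iv_i'=0$. When $Y_i=Y_i'$, the bit $\varepsilon_i$ does not affect $W$. Therefore

$$\mathbb P(\varepsilon_i=1\mid W)-\mathbb P(\varepsilon_i=0\mid W)=v_i-v_i'.$$

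Pinsker's inequality gives $\mathrm I(\varepsilon_i;W)\ge\frac12\mathbb E(v_i^2+v_i'^2)$, so $\sum_i\mathbb E(v_i^2+v_i'^2)\le\mathcal E$. By (a),

$$\mathbb E[v_i\mid Y']=\tfrac12\mathbb P(Y_i\ne Y_i'\mid Y'),\qquad\mathbb E[v_i'\mid Y]=\tfrac12\mathbb P(Y_i\ne Y_i'\mid Y).$$

Jensen's inequality completes the proof. ∎

## Appendix D. Proof of Lemma 8

Fix $i$, and put $\theta(y')=\mathbb P(Y_i\ne Y_i'\mid Y'=y')$. We prove

$$\sum_w\frac{J_t^{i,1}(w)^2}{\rho_t(w)}\le4\,\mathbb E\theta(Y')^2. \tag{13}$$

Replacing $(F,Y,Y',t)$ by $(-F,Y',Y,1-t)$ gives the corresponding bound for $J_t^{i,0}$. Summing over $i$ and applying Lemma 7(c) then proves the lemma.

Write the values of $Y$ and $Y'$ as $(a,s)$ and $(b,u)$, where $s$ and $u$ are the $i$th coordinates. Put

$$m(a,s,b,u)=\mathbb P\big(Y=(a,s),\,Y'=(b,u)\big)\,\mathbf 1\{s\ne u\}.$$

Marginals of $m$ are denoted by omitting arguments, and conditionals by a bar. Thus $\theta(b,u)=m(b,u)/\nu'(b,u)$. All sums below run over terms of positive $m$-mass. We use the two hybrids

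$$U=(Y_{-i},Y_i'),\qquad U'=(Y'_{-i},Y_i).$$

**Step 1: a lower bound on $\nu(a,u)$.** Let $m(a,s,b,u)>0$. Then $(b,s)\succeq(b,u)$. By (3), the event $Y'=(b,s)$ forces $Y_i=s$, so $\mathbb P(U'=(b,s))\ge\nu'(b,s)$. Conditional independence given $U'$ yields

$$\mathbb P\big(Y=(a,s),\,Y'_{-i}=b\big)=\frac{m(a,s,b,u)\,\mathbb P(U'=(b,s))}{m(s,b,u)}\ge\frac{m(a,s,b,u)\,\nu'(b,s)}{m(s,b,u)}.$$

The sum of the left-hand side over $b$ is at most $\nu(a,s)$. With $\mu_i$ the law of $X_i$, condition (6) reads

$$\nu(a,s)\le2\frac{\mu_i(s)}{\mu_i(u)}\,\nu(a,u),\qquad\nu'(b,s)\ge\frac12\frac{\mu_i(s)}{\mu_i(u)}\,\nu'(b,u).$$

Conditional independence given $U$ yields $m(a,s,b,u)=m(a,b,u)\,m(s\mid a,u)$. Combining these facts, for every $s$ with $m(s\mid a,u)>0$,

$$4\nu(a,u)\ge\sum_b\frac{m(a,s,b,u)\,\nu'(b,u)}{m(s,b,u)}=\sum_b\frac{m(a,b,u)}{\theta(b,u)}\cdot\frac{m(s\mid a,u)}{m(s\mid b,u)}.$$

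Average over $s$ with weights $m(s\mid a,u)$. By Cauchy-Schwarz, $\sum_sm(s\mid a,u)^2/m(s\mid b,u)\ge1$. Hence

$$4\nu(a,u)\ge\sum_b\frac{m(a,b,u)}{\theta(b,u)}.$$

**Step 2: the bound at $t=0$.** By Step 1 and Cauchy-Schwarz,

$$m(a,u)^2\le4\nu(a,u)\sum_bm(a,b,u)\,\theta(b,u).$$

Therefore

$$\sum_{a,u}\frac{m(a,u)^2}{\nu(a,u)}\le4\sum_{b,u}m(b,u)\,\theta(b,u)=4\,\mathbb E\theta(Y')^2. \tag{14}$$

**Step 3: general $t$.** For $z=(a,u)$ with $m(z)>0$, let $\kappa_t(z,\cdot)$ be the law of $W_t^{i,1}$ given $U=z$. This hybrid is a function of $U$, $Y'$ and the bits, so it is conditionally independent of $Y$ given $U$. Hence

$$J_t^{i,1}(w)=\sum_zm(z)\,\kappa_t(z,w).$$

For each such $z$ there is $s\ne u$ with $(a,s)\succeq z$. By (3), the event $Y=z$ forces $Y_i'=Y_i$. On that event $U=z$ and $W_t=W_t^{i,1}$. Thus

$$\rho_t(w)\ge\sum_z\nu(z)\,\kappa_t(z,w).$$

By Cauchy-Schwarz,

$$\frac{J_t^{i,1}(w)^2}{\rho_t(w)}\le\sum_z\frac{m(z)^2}{\nu(z)}\,\kappa_t(z,w).$$

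Summing over $w$ and using (14) proves (13). ∎
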